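# Circuit Depth Characterizes the Cost of Approximate Interactive Elicitation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An experimenter wishes to learn, to within $\epsilon$, a $[0,1]$-valued property of a risk-neutral forecaster's belief. She may ask random, adaptive questions, and she pays after observing a single outcome. The *cost* of such a protocol is the worst-case number of bits the forecaster sends, plus the logarithm of the stakes needed to motivate him. We characterize the least cost for every property on every outcome space. It equals the least depth, counting input precision, of a non-uniform randomized Boolean circuit that computes the property from approximate expectations. The equality holds up to absolute constant factors in cost and accuracy and an additive $O(\log(1/\epsilon))$. On $n$ outcomes we also bound the trade-off between bits and stakes. For Lipschitz properties, polynomial stakes suffice with a number of bits nearly quadratic in the depth and $\log n$. At stakes $K$, interaction saves at most a factor of about $(K/\epsilon)^2$ in bits, up to logarithms. We close with an application to prediction markets.

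**Keywords:** elicitation complexity, scoring rule, rational proof, circuit depth, prediction market

## 1. INTRODUCTION

A proper scoring rule rewards a forecaster for stating his entire belief [25]. When there are many outcomes that statement is too long to make, and usually only one feature of it is wanted. How much must he say for that feature to be learned truthfully?

Lambert, Pennock and Shoham [21] raised this question. They measured a property $\Gamma$ by the least $k$ such that $\Gamma=f(\Gamma_1,\dots,\Gamma_k)$ with each $\Gamma_i$ elicitable. Later work allowed jointly elicited vectors [9, 10] or several observations [6], and obtained bounds for particular families, such as Bayes risks [10] and central moments [17]. These measures count the real numbers in a single report. They leave out the precision of the report, the strength of the incentive, and the possibility of questioning the forecaster.

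Questions matter. Let $Y\in[0,1]$ have mean $\mu$ and variance $v$. After the forecaster names $r\in[0,1]$, pay him $2rY^2-r^2$, draw $t$ uniformly from $[0,1]$, and let him take or leave the bet $4(1-r)(Y-t)$. He expects $2\mu^2+v^2-(r-v)^2$, so he names the variance, which no score function elicits directly.

We therefore allow any conversation before the outcome is drawn, and we charge for two resources. One is the number $b$ of bits the forecaster sends. The other is the largest payment $K$, measured in units of the smallest sum he cares about. The cost $b+\log K$ is roughly the length of his answers plus the length of his check.

Our main result, in Section 4, is that for every property $\Gamma$ with values in $[0,1]$,

$$\mathrm{cost}_{6\epsilon}(\Gamma)=O\big(\mathrm{depth}_\epsilon(\Gamma)+\log\tfrac1\epsilon\big),\qquad \mathrm{depth}_{2\epsilon}(\Gamma)=O\big(\mathrm{cost}_\epsilon(\Gamma)+\log\tfrac1\epsilon\big).$$

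Subscripts give the accuracy. Depth refers to randomized Boolean circuits that read approximate expectations, and it includes the number of digits they read. The constants depend on neither $\Gamma$ nor the outcome space. So in a representation $\Gamma=f(\Gamma_1,\dots,\Gamma_k)$ by expectations, the cost is governed by the parallel time needed to evaluate $f$, and it may be exponentially smaller than $k$.

Section 5 separates the two resources. Section 6 treats examples on $n$ outcomes. The largest probability costs $O(\log(1/\epsilon))$ for all $n$. At a small fixed accuracy, normalized entropy costs $\Theta(\log n)$, although a score function needs polynomially many bits at any stakes. The hardest Lipschitz properties cost $\Theta(n\log(1/\epsilon))$ for small $\epsilon$ and large $n$. Section 7 shows that the same measure governs a single prediction market whose security carries options, when traders share a belief.

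The closest earlier work is on *rational proofs* [2], in which a paid prover reports the result of a computation on a string that the verifier can read. Azar and Micali [3] characterize the constant-round, logarithmic-time case by uniform threshold circuits. Guo, Hubáček, Rosen and Vald [14, 15] introduce the reward gap, which corresponds to $1/K$, and give protocols for shallow circuits, as do Campanelli and Gennaro [5]. Our upper bounds carry their ideas over to a belief that is seen only through one outcome. The main new point is the matching converse, for any number of rounds and questions of any length. It combines the multilevel sampling recursion of Beck, Jentzen, Kleinberg and Kruse [4] with on-line arithmetic [1, 27].

Random menus are used for elicitation by Chambers and Lambert [7]. Rubinstein and Zhao [24] show that randomized interaction shortens auctions. Karchmer and Wigderson [18] characterize depth by a different, cooperative, communication game.

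## 2. MODEL

### 2.1 Setting and notations

The outcome lies in a measurable space $\Omega$, and $\Delta(\Omega)$ is the set of probabilities on it. The forecaster is risk-neutral and holds a belief $P$ in a known set $\mathcal D\subseteq\Delta(\Omega)$. A *property* is any function $\Gamma:\mathcal D\to[0,1]$. No continuity or convexity is assumed.

Throughout, $\epsilon\in(0,1/2]$, $\log$ is to base 2, and $x_+=\max(x,0)$. Implied constants are absolute unless $\epsilon$ is said to be fixed. Objects that depend on random draws are jointly measurable in the draws and the outcome.

### 2.2 Protocols

*Definition 1.* A *game* with $b$ bits and stakes $K$ has $b$ rounds. In round $i$ the experimenter announces a fresh uniform number $\theta_i\in[0,1]$, and the forecaster answers with one bit. The transcript determines a contract $X:\Omega\to[-K,K]$. An outcome $\omega$ is then drawn, independently of the transcript, and the forecaster receives $X(\omega)$.

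A *protocol* is a game with $K\ge1$ in which the transcript also determines an estimate $r\in[0,1]$.

*Definition 2.* A protocol *elicits $\Gamma$ within $\alpha$* if, for every $P\in\mathcal D$, every strategy (possibly randomized) whose expected payment under $P$ is within 1 of the optimum satisfies $E|r-\Gamma(P)|\le\alpha$. The infimum of $b+\log K$ over such protocols is $\mathrm{cost}_\alpha(\Gamma)$.

The number $\theta_i$ can generate a question of any length, with a law that depends on the past. Secret coins would not help. The experimenter could instead draw each question from its conditional law given the transcript, and use the conditional expectations of the contract and the estimate. Bits are counted in the worst case, so she may not request the whole distribution even rarely.

A protocol that ignores the $\theta_i$ is a *menu*. It is a score function with $2^b$ possible reports, each labeled by an estimate.

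### 2.3 Circuits

Let $G_L=\{0,2^{-L},2\cdot2^{-L},\dots,1\}$. Its elements are written with $L+1$ binary digits. Boolean circuits use two-input AND and OR gates, NOT gates, and constants.

*Definition 3.* A *circuit of precision $L\ge1$* consists of random variables $X_1,\dots,X_k:\Omega\to[0,1]$, with $k\geq1$, and a Boolean circuit. The latter maps the digits of $q\in G_L^k$ to the $L+1$ digits of a number $C(q)\in[0,2)$. We call $q$ a *reading* of $P$ if $|q_i-E_P[X_i]|\le2^{-L}$ for all $i$.

*Definition 4.* A *random circuit* is a circuit drawn independently of $P$, with fixed $k$ and $L$ and depth at most $d$. It *computes $\Gamma$ within $\alpha$* if, for all $P\in\mathcal D$,

$$E\Big[\max_{q\text{ a reading of }P}|C(q)-\Gamma(P)|\Big]\le\alpha .$$

The least possible $d+L$ is $\mathrm{depth}_\alpha(\Gamma)$.

Both measures are non-uniform, and both may be infinite. Unused variables can be deleted, so we always assume $k\le(L+1)2^d$. We use two standard facts.

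**(F1)** Every function of $m$ bits has depth $O(m)$, by disjunctive normal form.

**(F2)** The sum of $N$ numbers of $m$ bits has depth $O(m+\log N)$, by carry-save addition.

## 3. VALUE FUNCTIONS

This section replaces the incentive condition by a condition of approximation.

The *value* $V(P)$ of a game is the optimal expected payment under $P\in\Delta(\Omega)$. If $b=0$ it is $E_P[X]$. Otherwise

$$V(P)=\int_0^1\max\{V_{\theta,0}(P),V_{\theta,1}(P)\}\,d\theta, \tag{1}$$

where $V_{\theta,a}$ is the value of the game that remains after the first round. Optimal strategies exist, by backward induction.

*Definition 5.* A function is *$(b,K)$-representable* if it equals $V-V'$ for the values $V,V'$ of two games with $b$ bits and stakes $K$.

Idle rounds may be added, so representability is preserved when $b$ or $K$ increases.

**LEMMA 1.** *Let $F$ be $(b,K)$-representable and let $G$ be $(b,K')$-representable.*

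*(a) For real $c$, $cF$ is $(b,|c|K)$-representable. The sum $F+G$ is $(b,K+K')$-representable.*

*(b) An average of $(b,K)$-representable functions, given by a measurable family of games, is $(b,K)$-representable.*

*(c) $\max(F,G)$ and $\min(F,G)$ are $(b+1,K+K')$-representable.*

*Parts (a), for $c\ge0$, and (b) also hold for values of games.*

PROOF. To scale a value, scale the contracts. To average values, draw the game at random and announce it. The draw can be encoded in $\theta_1$, and if $b=0$ we average the contracts. To add two values, scale both games to stakes $K+K'$ and mix them with weights proportional to $K$ and $K'$. To negate $V-V'$, exchange the games. This gives (a) and (b).

For (c), write $F=V-V'$ and $G=U-U'$. A familiar identity for differences of convex functions (see [16]) is

$$\max(F,G)=\max(V+U',\,U+V')-(V'+U').$$

The maximum on the right is the value of a game in which one extra bit chooses between two games. Finally, $\min(F,G)=-\max(-F,-G)$. $\square$

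**LEMMA 2.** *If a protocol with $b$ bits and stakes $K$ elicits $\Gamma$ within $\alpha$, then some $(b,K+1)$-representable $F$ has $|F-\Gamma|\le\alpha$ on $\mathcal D$.*

PROOF. Let $V$ be the value of the protocol, and $V^+$ its value when the estimate $r$ is added to the payment. Put $F=V^+-V$. Fix $P\in\mathcal D$, and let $\sigma$ and $\sigma^+$ be optimal in the two games. Playing each strategy in the other game gives

$$E_\sigma[r]\le F(P)\le E_{\sigma^+}[r].$$

In the original protocol $\sigma^+$ earns at least $V^+(P)-1\ge V(P)-1$. By Definition 2, both bounds are therefore within $\alpha$ of $\Gamma(P)$. $\square$

**LEMMA 3.** *If $F$ is $(b,K)$-representable and $|F-\Gamma|\le\alpha$ on $\mathcal D$, then a protocol with $b+\lceil\log(1/\epsilon)\rceil$ bits and stakes $(2K+1)/\epsilon^2$ elicits $\Gamma$ within $2\alpha+2\epsilon$.*

PROOF. Write $F=V-V'$ and $m=\lceil\log(1/\epsilon)\rceil$. The forecaster first names the estimate $r\in G_m\setminus\{1\}$. He then plays a game, provided by Lemma 1, whose value is

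$$\epsilon^{-2}\big[2rV+2(1-r)V'-r^2\big]=\epsilon^{-2}\big[2V'+F^2-(r-F)^2\big].$$

Some available $r$ is within $\epsilon$ of $\Gamma(P)$. A strategy within 1 of the optimum thus has

$$E(r-F(P))^2\le(\alpha+\epsilon)^2+\epsilon^2\le(\alpha+2\epsilon)^2 .$$

Hence $E|r-\Gamma(P)|\le2\alpha+2\epsilon$. $\square$

In this protocol the estimate is the forecaster's opening statement. The rest of the conversation serves only to make that statement worth getting right.

## 4. THE COST OF A PROPERTY

### 4.1 From circuits to games

The digits of an expectation jump as $P$ varies, while values of games do not. We avoid the jumps by a random shift.

Fix $X_1,\dots,X_k$ and $L$, and put $\delta=\epsilon/(2k)$. For $u\in[0,1)$ let

$$y_i=2^LE_P[X_i]+u,\qquad q_i(P,u)=2^{-L}\lfloor y_i\rfloor .$$

Then $q(P,u)$ is a reading of $P$. Call $u$ *clean* for $P$ if every $y_i$ has fractional part at least $\delta$. A uniform $u$ is clean with probability at least $1-\epsilon/2$.

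**LEMMA 4.** *Let $g$ be a Boolean function of the digits of $q$, of depth at most $d$. For each $u$ there is a $(d+1,\,2^{d+3}4^L/\delta)$-representable function $F_{g,u}$ with values in $[0,1]$ such that $F_{g,u}(P)=g(q(P,u))$ whenever $u$ is clean for $P$.*

PROOF. Fix $i$ and a digit position, and let $\beta_m$ be that digit of $m2^{-L}$. Define

$$\beta(P)=\sum_{m=1}^{2^L}(\beta_m-\beta_{m-1})\,\frac{(y_i-m)_+-(y_i-m-\delta)_+}{\delta}.$$

This function equals $\beta_m$ for $y_i\in[m+\delta,m+1)$ and interpolates linearly in between. So it lies in $[0,1]$, and it gives the correct digit when $u$ is clean.

Each positive part is the maximum of 0 and the expectation of a variable bounded by $2^{L+1}$. By Lemma 1, $\beta$ is $(1,4^{L+1}/\delta)$-representable. Thus $\beta$, $1-\beta$ and the constants 0 and 1 are all $(1,8\cdot4^L/\delta)$-representable.

Unfold $g$ into a tree and push negations to the leaves. Replace the leaves by the functions just built, OR by max, and AND by min. Each level adds one bit and at most doubles the stakes. $\square$

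### 4.2 From games to circuits

Equation (1) describes a tree with infinitely many branches. Sampling it level by level, as in [12, 19], adds the logarithm of the sample size to the depth in every round. Performing each arithmetic operation separately loses a further factor. The next two lemmas remove these losses.

A *formula* is a tree of gates $x+y$, $x-y$, $x/2$ and $\max(x,y)$. Each gate is positively homogeneous and is 2-Lipschitz for the maximum norm.

The first lemma is a finite-horizon form of the recursion in [4], which builds on multilevel Monte Carlo [11]. We need a bound on its depth, so we give the proof.

**LEMMA 5.** *Let $V$ be the value of a game with $b$ bits and stakes 1, and let $\ell\ge0$ be an integer. There is a formula of depth at most $3b+7\ell+1$ whose leaves are expectations $E_P[X]$ of variables $X:\Omega\to[0,1]$, drawn at random independently of $P$, and whose output $Y(P)$ satisfies*

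$$\big(E|Y(P)-V(P)|^2\big)^{1/2}\le7^b2^{-\ell}\quad\text{for all }P.$$

PROOF. We use induction on $b$, for all $\ell$ at once. For $b=0$ take $E_P[X_+]-E_P[(-X)_+]$.

Let $b\ge1$. Draw $\theta$ and put $M=\max(V_{\theta,0},V_{\theta,1})$, so that $E[M]=V$. For $j\ge0$ obtain $M_j$ from $M$ by replacing the two values with their formulas of parameter $j$. Put $M_{-1}=0$ and $e_j=\sqrt2\cdot7^{b-1}2^{-j}$.

The squared error of a maximum is at most the sum of the two squared errors. So $\|M_j-M\|_2\le e_j$ for $j\geq 0$, where the norm is over all draws and $P$ is fixed. The same holds for $j=-1$, since $|M|\le1$.

Let $Z_j=M_j-M_{j-1}$, with the same $\theta$ in both terms. Then $\|Z_j\|_2\le3e_j$. Let $A_j$ be the mean of $8^{\ell-j}$ independent copies of $Z_j$, drawn independently for different $j$, and set

$$Y=(\cdots((A_0+A_1)+A_2)\cdots)+A_\ell .$$

The expectations telescope to $E[Y]=E[M_\ell]$, so the bias is at most $e_\ell$. The variance is at most

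$$\sum_{j=0}^{\ell}9e_j^2\,8^{j-\ell}=9e_\ell^2\sum_{j=0}^\ell2^{j-\ell}\le18e_\ell^2 .$$

The mean squared error is at most $19e_\ell^2=38\cdot49^{b-1}4^{-\ell}\le49^b4^{-\ell}$.

The depth of $Z_j$ is at most $3(b-1)+7j+3$. Averaging by repeated addition and halving adds $6(\ell-j)$. The term $A_j$ then passes through at most $\ell-j+1$ additions. The total is at most $3b+7\ell+1$. $\square$

The second lemma evaluates a formula starting from the most significant digit, so that all its levels work at once. It uses redundant signed digits, as in [1, 27].

**LEMMA 6.** *Let $\Phi$ be a formula of depth at most $h$ with leaf values $q_i\in G_L$. A Boolean circuit of depth $O(h+L)$ maps the digits of $q$ to $O(L)$ bits that determine a number within $4^h2^{-L}$ of $\Phi(q)$.*

PROOF. Insert gates $\max(x,x)$ so that every leaf has depth $h$. Replace each gate $g$ by $g/4$. Every node now has a value in $[-1,1]$, and by homogeneity the root has value $4^{-h}\Phi(q)$.

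For each node with value $z$ we define integers $z^{(0)}=0,z^{(1)},\dots,z^{(L)}$ such that

$$|2^jz-z^{(j)}|\le1. \tag{2}$$

At a leaf, let $z^{(j)}=\lfloor2^jz\rfloor$ for $j\ge1$. At a node $z=g(x,y)/4$, define $z^{(j)}$ by

$$t_j:=g(x^{(j)},y^{(j)})=4z^{(j)}+\rho_j,\qquad\rho_j\in[-2,2).$$

Then (2) follows by induction, because $|g(2^jx,2^jy)-t_j|\le2$ and $|\rho_j|\le2$. The remainder $\rho_j$ is a multiple of $1/2$, so it takes at most eight values.

By (2), the *digit* $a_j(z)=z^{(j)}-2z^{(j-1)}$ lies in $\{-3,\dots,3\}$. At a leaf it depends on at most two input bits. At a gate,

$$4a_j(z)+\rho_j=(t_j-2t_{j-1})+2\rho_{j-1},$$

and the right side determines both $a_j(z)$ and $\rho_j$. For the three linear gates, $t_j-2t_{j-1}=g(a_j(x),a_j(y))$.

For a max gate, let $w_j=x^{(j)}-y^{(j)}=2w_{j-1}+a_j(x)-a_j(y)$, and store $w_j$ clipped to $[-6,6]$. There are three cases.

- If $w_{j-1}\ge6$, then $w_j\ge6$ and $t_j-2t_{j-1}=a_j(x)$.
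- If $w_{j-1}\le-6$, then $w_j\le-6$ and $t_j-2t_{j-1}=a_j(y)$.
- Otherwise $w_{j-1}$ and $w_j$ are known exactly, and $t_j-2t_{j-1}=a_j(y)+(w_j)_+-2(w_{j-1})_+$.

So step $j$ at a node is a function of a bounded number of bits. These come from step $j-1$ at that node and step $j$ at its children. Every chain of dependencies has length $O(h+L)$. The $L$ digits at the root determine $z^{(L)}$, and by (2) the number $4^h2^{-L}z^{(L)}$ is as required. $\square$

### 4.3 A characterization of the cost

**THEOREM 1.** *There is an absolute constant $c$ such that, for every outcome space, every property $\Gamma:\mathcal D\to[0,1]$ and every $\epsilon\in(0,1/2]$,*

$$\mathrm{cost}_{6\epsilon}(\Gamma)\le c\,\big(\mathrm{depth}_\epsilon(\Gamma)+\log\tfrac1\epsilon\big),\qquad \mathrm{depth}_{2\epsilon}(\Gamma)\le c\,\big(\mathrm{cost}_\epsilon(\Gamma)+\log\tfrac1\epsilon\big).$$

PROOF. *First inequality.* Take a random circuit of depth $d$ and precision $L$ that computes $\Gamma$ within $\epsilon$. Let $g_0,\dots,g_L$ be its output digits. With the functions of Lemma 4, define

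$$F=E\Big[\sum_{j=0}^L2^{-j}F_{g_j,u}\Big], \tag{3}$$

where the expectation is over the circuit and a uniform $u$.

The sum lies in $[0,2]$, and it equals $C(q(P,u))$ when $u$ is clean. Hence $|F-\Gamma|\le\epsilon+2(\epsilon/2)=2\epsilon$.

By Lemma 1, $F$ is $(d+1,K)$-representable with $K=2^{d+5}4^Lk/\epsilon$. Since $k\le(L+1)2^d$, we have $\log K=O(d+L+\log(1/\epsilon))$. Lemma 3 gives the protocol.

*Second inequality.* Take a protocol with $b$ bits and stakes $K$ that elicits $\Gamma$ within $\epsilon$, and put $K'=K+1$. By Lemma 2, $\Gamma$ is within $\epsilon$ of $F=K'(V-V')$, where $V$ and $V'$ have $b$ bits and stakes 1.

Apply Lemma 5 to both games with $\ell=\lceil\log(8\cdot7^bK'/\epsilon)\rceil$, and subtract the results. This gives a formula $\Phi$ of depth at most $h=3b+7\ell+2$. If $x$ is its vector of exact leaf values, then

$$E|K'\Phi(x)-F(P)|\le\epsilon/4 .$$

Let $L=\lceil\log(4^{h+1}K'/\epsilon)\rceil$. Our random circuit draws the leaf variables and runs the circuit of Lemma 6 on a reading $q$. It multiplies the resulting number by $K'$, clips it to $[0,1]$, and rounds it to $G_L$. These last steps are a function of $O(L)$ bits, so by (F1) the total depth is $O(h+L)$.

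For every reading, three further errors arise:

- at most $K'2^h2^{-L}$ from replacing $x$ by $q$;
- at most $K'4^h2^{-L}$ from Lemma 6;
- at most $2^{-L}$ from rounding.

Each is at most $\epsilon/4$, and clipping does not increase the distance to $\Gamma(P)$. The circuit therefore computes $\Gamma$ within $2\epsilon$. Finally, $h+L=O(b+\log K+\log(1/\epsilon))$. $\square$

### 4.4 Finite outcome spaces

Let $|\Omega|=n\ge2$. Call a circuit *ordinary* if it is deterministic and its variables are the indicators of the $n$ outcomes. An ordinary circuit simply reads the table of probabilities.

**LEMMA 7.** *If a random circuit of depth $d$ and precision $L$ computes $\Gamma$ within $\alpha$, then an ordinary circuit of depth and precision $O(d+L+\log(n/\epsilon))$ computes $\Gamma$ within $\alpha+2\epsilon$.*

PROOF. Let $L'=L+\lceil\log(4n/\epsilon)\rceil$, and let $p\in G_{L'}^n$ be a reading of the table $P$. For each $i$, round the products $p_\omega X_i(\omega)$ to $G_{L'}$ and add them. The sum is within $2n2^{-L'}\le2^{-L-1}$ of $E_P[X_i]$. The nearest points of $G_L$ therefore form a reading for the given circuit. By (F1) and (F2) this takes depth $O(L')$.

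Let $C'(p)$ be the resulting random output, so that $|E[C'(p)]-\Gamma(P)|\le\alpha$. Draw $N=O(nL'/\epsilon^2)$ independent copies, with $N$ a power of two. By Hoeffding's inequality and a union bound over $G_{L'}^n$, some draw has a mean within $\epsilon$ of $E[C'(p)]$ for every $p$. Fix that draw, compute the mean by (F2), and truncate it to $L'$ places. $\square$

Theorem 1 and Lemma 7 identify the cheap properties with the non-uniform class $\mathrm{NC}^1$, in the following sense.

**COROLLARY 1.** *Let $\Gamma_n$ be a property on $n$ outcomes, for each $n$. The following are equivalent.*

*(a) For each fixed $\epsilon$, $\Gamma_n$ is elicited within $\epsilon$ with $O(\log n)$ bits and stakes $n^{O(1)}$.*

*(b) For each fixed $\epsilon$, $\Gamma_n$ is computed within $\epsilon$ by ordinary circuits of depth and precision $O(\log n)$.*

Suppose that, for each fixed accuracy, a property can be computed in polynomial time from readings of logarithmic precision. A superlogarithmic lower bound on its cost would then prove that P is not contained in non-uniform $\mathrm{NC}^1$.

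## 5. BITS VERSUS STAKES

### 5.1 Reducing the stakes

The stakes in Theorem 1 may be exponential in the depth. They can be made polynomial in the number of expectations, at the price of a longer conversation. We use the sum-check protocol [22] layer by layer, as in [13], and enforce its last step by payments, as in [15].

**THEOREM 2.** *Suppose a random circuit with $k$ variables, precision $L$ and depth $d\ge1$ computes $\Gamma$ within $\alpha$. Then a protocol with $O(d^2\log(d/\epsilon)+\log L)$ bits and stakes $(k2^Ld/\epsilon)^{O(1)}$ elicits $\Gamma$ within $2\alpha+6\epsilon$.*

PROOF. Fix the circuit, a shift $u$, and an output digit $g$. Write $g$ as a complete binary tree of NAND gates of depth $h=2d$. Its leaves are input digits, negated digits, or constants.

Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge6h^2/\epsilon$. For an assignment of the input digits, let $f_i:\mathbb F^i\to\mathbb F$ be the multilinear extension of the node values at depth $i$. Then $f_0=g$ and

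$$f_i(z)=\sum_{a\in\{0,1\}^i}e(z,a)\,\big[1-f_{i+1}(a,0)f_{i+1}(a,1)\big],$$

where $e(z,a)=\prod_j\big(z_ja_j+(1-z_j)(1-a_j)\big)$. The summand has degree at most 3 in each $a_j$.

The conversation starts from the claim $f_0=1$. A claim $f_i(z)=v$ is processed as follows, with $v$ as the initial *current value*.

1. For $j=1,\dots,i$, the forecaster sends a polynomial $\pi_j$ of degree at most 3. The experimenter checks that $\pi_j(0)+\pi_j(1)$ is the current value. She draws a uniform $z'_j\in\mathbb F$, and the current value becomes $\pi_j(z'_j)$.
2. The forecaster sends $v_0,v_1$. The experimenter checks that the current value is $e(z,z')(1-v_0v_1)$.
3. She draws a uniform $t\in\mathbb F$. The new claim is $f_{i+1}(z',t)=(1-t)v_0+tv_1$.

The conversation continues even after a failed check. It uses $O(h^2\log|\mathbb F|)$ bits and ends with a claim $f_h(z)=v$, where $z$ consists of the last $h$ draws. Let $A$ be the event that all checks pass.

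If $g=1$, sending the true partial sums and values ensures $A$ and a true final claim. Suppose $g=0$. While checks pass, a false current value can become true only if a draw hits a root of a nonzero polynomial of degree at most 3. There are at most $h^2$ draws. So under any strategy, $A$ and a true final claim occur together with probability at most $3h^2/|\mathbb F|\le\epsilon/2$.

It remains to pay for the final claim. The quantity $f_h(z)$ is affine in the $k(L+1)$ input digits. The test $f_h(z)=v$ is thus a conjunction of $\log|\mathbb F|$ parities, and it has depth $d'=O(\log(k(L+1)\log|\mathbb F|))$. Lemma 4 turns the test into a function $T_{z,v}=V_{z,v}-V'_{z,v}$ with values in $[0,1]$. Both games have $d'+1$ bits and stakes $K'=2^{d'+3}4^L/\delta$.

Put $B_z=\sum_{w\in\mathbb F}V'_{z,w}$. If $A$ fails, the forecaster plays a game of value $B_z$. If $A$ holds, he plays a game of value

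$$B_z+T_{z,v}=V_{z,v}+\sum_{w\ne v}V'_{z,w}.$$

By Lemma 1 both games exist, with $d'+1$ bits and stakes $|\mathbb F|K'$. He cannot influence $z$. The value $W$ of the whole game therefore satisfies

$$W(P)-E_z[B_z(P)]=\max_\sigma E_\sigma\big[\mathbf 1_A\,T_{z,v}(P)\big].$$

The left side is representable. The right side lies in $[0,1]$, and it is within $\epsilon/2$ of $g(q(P,u))$ when $u$ is clean.

Use this function in place of $F_{g,u}$ in (3). The result is within $\alpha+2\epsilon$ of $\Gamma$, and Lemma 3 gives the protocol. The stated bounds follow from $k\le(L+1)2^d$ and $|\mathbb F|=O(d^2/\epsilon)$. $\square$

**COROLLARY 2.** *Let $|\Omega|=n\geq2$, $\mathcal D=\Delta(\Omega)$ and $\eta\in(0,1]$. Suppose $|\Gamma(P)-\Gamma(Q)|\le\epsilon$ whenever $\|P-Q\|_1\le\eta$. Suppose also that a protocol with $b$ bits and stakes $K$ elicits $\Gamma$ within $\epsilon$, and put $t=b+\log(Kn/(\epsilon\eta))$. Then a protocol with $O(t^2\log(t/\epsilon))$ bits and stakes $(n/(\epsilon\eta))^{O(1)}$ elicits $\Gamma$ within $18\epsilon$.*

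PROOF. Theorem 1 and Lemma 7 give an ordinary circuit with depth and precision $O(t)$ and error $4\epsilon$. If its precision exceeds $L_0=\lceil\log(4n/(\epsilon\eta))\rceil$, we lower it as follows.

Given a reading $p$ of precision $L_0$, set $P'(\omega)=(p_\omega-2^{-L_0})_+$ for all outcomes but one, which receives the remaining mass. Then $P'$ is a probability and $\|P-P'\|_1\le4n2^{-L_0}\le\eta$. Run the circuit on the exact table $P'$, and truncate the output to $L_0$ places.

The error is at most $6\epsilon$ and the depth is $O(t)$. By (F1) we may also assume the depth is $O(nL_0)$. Now apply Theorem 2 with $k=n$. $\square$

### 5.2 Removing the interaction

At small stakes, a conversation can be replaced by a single report that is not much longer. The proof combines tree sampling [12, 19] with the potential argument behind regularized maximum entropy and boosting [8, 26].

**THEOREM 3.** *Let $|\Omega|=n\geq2$, and suppose a protocol with $b\ge1$ bits and stakes $K$ elicits $\Gamma$ within $\epsilon$. Then a menu with*

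$$O\big(b\,K^2\epsilon^{-2}\log n\,\log(nbK/\epsilon)\big)$$

*bits and stakes $O(K^3\epsilon^{-4}\log n)$ elicits $\Gamma$ within $3\epsilon$.*

PROOF. By Lemma 2, $\Gamma$ is within $\epsilon$ of $F=(K+1)(V-V')$, where $V$ and $V'$ have stakes 1. Put $\tau=\epsilon/(6(K+1))$.

The integrand in (1) lies in $[-1,1]$ and is 1-Lipschitz in $P$ for $\|\cdot\|_1$. The simplex has a $\tau/(3b)$-net with at most $(9b/\tau)^n$ points. By Hoeffding's inequality, the integral is therefore uniformly within $\tau/b$ of an average over some $N=O(n(b/\tau)^2\log(b/\tau))$ values of $\theta$.

Make this replacement recursively. Each of $V,V'$ is then uniformly within $\tau$ of a function built by averages and maxima from at most $(2N)^b$ expectations of contracts. Let $\mathcal X$ consist of these contracts and their negatives. Averages and maxima are 1-Lipschitz for the maximum norm, so

$$\max_{X\in\mathcal X}\big(E_P[X]-E_Q[X]\big)\le\tau\quad\Longrightarrow\quad|F(P)-F(Q)|\le6(K+1)\tau=\epsilon. \tag{4}$$

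Let $T=\lceil4\tau^{-2}\ln n\rceil+2$. A report is a list $X_1,\dots,X_t$ of elements of $\mathcal X$, with $0\le t\le T$. It defines the probability $Q\propto\exp(\tau\sum_iX_i)$. Its estimate is $F(Q)$ clipped to $[0,1]$, and its score is

$$S(\omega)=\ln(nQ(\omega))-t\tau^2/4 .$$

Note that $|S|\le3\tau T$.

Call a report *bad* if some $X\in\mathcal X$ has $E_P[X]-E_Q[X]>\tau$. If a bad report has $t<T$, appending that $X$ raises its expected score by

$$\tau E_P[X]-\ln E_Q[e^{\tau X}]-\tau^2/4>\tau^2-\tau^2/2-\tau^2/4=\tau^2/4,$$

by Hoeffding's lemma. If $t=T$, the expected score is at most $-\tau^2/2$, whereas the empty list scores 0. So every bad report falls short of the optimum by at least $\tau^2/4$.

Pay $4S/(\epsilon\tau^2)$. A strategy within 1 of the optimum then makes a bad report with probability at most $\epsilon$. By (4), any other report has error at most $2\epsilon$. There are at most $(|\mathcal X|+1)^T$ reports, and the stakes are at most $12T/(\epsilon\tau)$. These give the stated bounds. $\square$

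## 6. THE COST OF SOME DISTRIBUTION PROPERTIES

In this section $|\Omega|=n\geq2$ and $\mathcal D=\Delta(\Omega)$.

In [21], the largest probability is the example of a property that needs $n-1$ reports when it is to be inferred exactly. In our approximate measure it is among the cheapest properties.

**COROLLARY 3.** *For $\Gamma(P)=\max_\omega P(\omega)$, we have $\mathrm{cost}_\epsilon(\Gamma)=O(\log(1/\epsilon))$ for all $n$.*

PROOF. Assign the outcomes independently and uniformly to $m=\lceil4/\epsilon^2\rceil$ groups. Let $\mu$ be the largest probability of a group. Let $S$ be the sum of $P(\omega)P(\omega')$ over ordered pairs of distinct outcomes that share a group.

Then $\mu\ge\Gamma(P)$ and $\mu^2\le\Gamma(P)\mu+S$, so $\mu-\Gamma(P)\le\sqrt S$. Also $E\sqrt S\le m^{-1/2}\le\epsilon/2$. The number $\mu$ is a formula of depth $\lceil\log m\rceil$ in $m$ expectations. Lemma 6 and (F1) give $\mathrm{depth}_\epsilon(\Gamma)=O(\log(1/\epsilon))$. Apply this bound and Theorem 1 with $\epsilon/6$. $\square$

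Entropy shows an exponential gain from interaction. It also shows that the polynomial stakes in Corollary 2, and a polynomial dependence on $K$ in Theorem 3, cannot be avoided.

**COROLLARY 4.** *Let $\Gamma(P)=H(P)/\log n$, where $H$ is Shannon entropy.*

*(a) A menu that elicits $\Gamma$ within $\alpha<1/3$ has at least $\alpha\lfloor n^{1-3\alpha}\rfloor\log n$ bits, whatever its stakes.*

*(b) For fixed $\epsilon<1/9$, $\mathrm{cost}_\epsilon(\Gamma)=\Theta(\log n)$. Protocols of accuracy $\epsilon$ with $(\log n)^{O(1)}$ bits need stakes at least $n^{1/2-5\epsilon}$ for large $n$.*

PROOF. (a) Let the menu have $B$ bits. Draw $m=\lfloor n^{1-3\alpha}\rfloor$ independent uniform outcomes $\omega_1,\dots,\omega_m$. Let $\hat P$ be their empirical distribution and $R$ an optimal report for it.

Expected payments are linear in the belief, so $R$ is also optimal for $P_R=E[\hat P\mid R]$. Its estimate is within $\alpha$ of both property values. Hence

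$$H(P_R)\le\log m+2\alpha\log n\le(1-\alpha)\log n .$$

On the other hand, concavity and subadditivity of entropy give

$$E[H(P_R)]\ge\frac1m\sum_iH(\omega_i\mid R)\ge\log n-\frac Bm .$$

Comparing the two bounds proves (a).

(b) Part (a) with $\alpha=3\epsilon$, together with Theorem 3, gives

$$bK^2\log(nbK/\epsilon)\ge c\,\epsilon^3n^{1-9\epsilon}$$

for an absolute $c>0$. Both lower bounds follow.

For the upper bound, read the table to $O(\log(n/\epsilon))$ places. Compute each term $-p_\omega\log p_\omega/\log n$ by (F1), and add the terms by (F2). Then apply Theorem 1. $\square$

For the hardest properties, interaction saves only a constant factor over reporting the whole distribution.

**COROLLARY 5.** *For $\epsilon\le1/36$ and $n$ above an absolute constant, the largest value of $\mathrm{cost}_\epsilon(\Gamma)$ over properties that are 1-Lipschitz for $\|\cdot\|_1$ is $\Theta(n\log(1/\epsilon))$.*

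PROOF. For the upper bound, ask for a probability $Q$ whose entries are multiples of $1/\lceil2n/\epsilon\rceil$. This takes $O(n\log(1/\epsilon))$ bits. Pay $(4n/\epsilon^2)(2Q(\omega)-\|Q\|_2^2)$ and output $\Gamma(Q)$. A strategy within 1 of the optimum has $E\|P-Q\|_2^2\le\epsilon^2/(2n)$, so $E\|P-Q\|_1\le\epsilon$.

For the lower bound, take a maximal $9\epsilon$-separated subset of the simplex $\Delta$, and let $M$ be its size. In the affine hull of $\Delta$, a ball of radius $9\epsilon$ is a translate of $(9\epsilon/2)(\Delta-\Delta)$. The volume of $\Delta-\Delta$ is at most $4^{n-1}$ times that of $\Delta$ [23]. Since the $M$ balls cover $\Delta$, we get $M\ge(18\epsilon)^{-(n-1)}$.

Each of the $2^M$ assignments of the values $0$ and $9\epsilon$ to these points extends to a 1-Lipschitz property. No ordinary circuit computes two of these properties within $4\epsilon$.

Suppose they all have cost at most $s$. By Theorem 1 and Lemma 7, each has an ordinary circuit with error $4\epsilon$ and with depth and precision at most $t=O(s+\log(n/\epsilon))$. Unfolded into trees, such circuits number at most $n^{2^{O(t)}}$. Thus $\log M=O(s+\log(n/\epsilon))$, which gives the lower bound for large $n$. $\square$

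## 7. APPLICATION TO PREDICTION MARKETS

Lambert, Pennock and Shoham [21] show that a market with one family of securities reveals the same properties as a one-dimensional score function. We keep their assumptions that traders are risk-neutral, that they share a belief $P$ at equilibrium, and that the equilibrium price leaves no expected profit. We let the security carry options for both parties, in the manner of game options [20].

*Definition 6.* A *security with $b$ options and stakes $K\ge1$* is a game as in Definition 1, except that each round is assigned in advance to the buyer or to the seller, who supplies its bit. The game is played after trading, under the same belief $P$. The seller pays the final contract to the buyer.

The equilibrium price is the value $U(P)$ of this zero-sum game. It is given by (1), with a minimum in the seller's rounds. Let $\mathrm{market}_\epsilon(\Gamma)$ be the infimum of $b+\log K$ over securities with $|U-\Gamma|\le\epsilon$ on $\mathcal D$.

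**THEOREM 4.** *For every property $\Gamma$,*

$$\mathrm{market}_\epsilon(\Gamma)\le2\,\mathrm{cost}_\epsilon(\Gamma)+2,\qquad \mathrm{cost}_{4\epsilon}(\Gamma)\le2\,\mathrm{market}_\epsilon(\Gamma)+3\log\tfrac1\epsilon+3 .$$

PROOF. Given a protocol with $b$ bits and stakes $K$, take $F=V^+-V$ from Lemma 2. Let the buyer play the first game at the seller's expense. Then let the seller play the second game at the buyer's expense. This security has price $F$, $2b$ options, and stakes $2K+1$.

Conversely, take a security with $b$ options and stakes $K$. By Lemma 1 and induction on $b$, its price is $(b,2^bK)$-representable. Apply Lemma 3 with $\alpha=\epsilon$. $\square$

By Theorem 1, circuit depth therefore also determines how elaborate a single security must be for its price to track a property. For example, at fixed accuracy one security with $O(\log n)$ options and polynomial stakes tracks the normalized entropy on $n$ outcomes.

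## 8. CONCLUSION

We considered the approximate elicitation of a bounded property from a risk-neutral forecaster, with interaction and a single outcome. Up to constant factors in accuracy, the results are as follows.

1. Bits plus the logarithm of the stakes equals circuit depth, up to a constant factor and an additive $O(\log(1/\epsilon))$, on every outcome space.
2. On $n$ outcomes and at fixed accuracy, logarithmically many bits with polynomial stakes elicit exactly the properties in non-uniform $\mathrm{NC}^1$.
3. For Lipschitz properties on $n$ outcomes, the stakes can be made polynomial with a number of bits nearly quadratic in the cost and $\log n$.
4. On $n$ outcomes, interaction at stakes $K$ saves at most a factor $(K/\epsilon)^2$ in bits, up to logarithms.
5. Under a common belief, a market in one security with options obeys the same characterization.

Several questions remain open. We do not know whether the quadratic number of bits in Theorem 2 can be made linear. We have not determined the exact trade-off for stakes between polylogarithmic and polynomial in $n$, even for entropy. Finally, our measure ignores the effort of finding an optimal strategy, and it would be useful to know how the characterization changes when that effort is bounded.

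## 9. REFERENCES

[1] A. Avizienis. Signed-digit number representations for fast parallel arithmetic. *IRE Transactions on Electronic Computers*, 1961.

[2] P. Azar and S. Micali. Rational proofs. *STOC*, 2012.

[3] P. Azar and S. Micali. Super-efficient rational proofs. *EC*, 2013.

[4] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

[5] M. Campanelli and R. Gennaro. Sequentially composable rational proofs. *GameSec*, 2015.

[6] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

[7] C. Chambers and N. Lambert. Dynamic belief elicitation. *Econometrica*, 2021.

[8] M. Dudík, S. Phillips, and R. Schapire. Performance guarantees for regularized maximum entropy density estimation. *COLT*, 2004.

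[9] T. Fissler and J. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 2016.

[10] R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.

[11] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[12] O. Goldreich and J. Håstad. On the complexity of interactive proofs with bounded communication. *Information Processing Letters*, 1998.

[13] S. Goldwasser, Y. Kalai, and G. Rothblum. Delegating computation: interactive proofs for muggles. *Journal of the ACM*, 2015.

[14] S. Guo, P. Hubáček, A. Rosen, and M. Vald. Rational arguments: single round delegation with sublinear verification. *ITCS*, 2014.

[15] S. Guo, P. Hubáček, A. Rosen, and M. Vald. Rational sumchecks. *TCC*, 2016.

[16] P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 1959.

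[17] J. Jia. An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009, 2026.

[18] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 1990.

[19] M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[20] Y. Kifer. Game options. *Finance and Stochastics*, 2000.

[21] N. Lambert, D. Pennock, and Y. Shoham. Eliciting properties of probability distributions. *EC*, 2008.

[22] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.

[23] C. Rogers and G. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 1957.

[24] A. Rubinstein and J. Zhao. The randomized communication complexity of randomized auctions. arXiv:2104.11275, 2021.

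[25] L. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 1971.

[26] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[27] K. Trivedi and M. Ercegovac. On-line algorithms for division and multiplication. *IEEE Transactions on Computers*, 1977.
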